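# The Ontologies of Greedy Existential Rules: Completeness with Inequality and a Colouring Barrier without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudolph, Thomazo, Baget and Mugnier showed that a database and a fixed greedy bounded-treewidth set (gbts) of existential rules can be compiled, in exponential time, into a finite blocked tree that answers all conjunctive queries. We study the converse: which assignments of blocked trees to databases come from a rule set?

First, if rules may test database constants for inequality, we obtain an exact characterization. The ontologies defined by constant-free gbts rules, or equivalently by weakly guarded ones, are those that are closed under injective homomorphisms and have blocked trees of bounded width computable in exponential time.

Secondly, inequality cannot be removed, even for ontologies closed under all homomorphisms. For every gbts rule set there is an $N_0$ such that, for $\ell\ge N_0$, no union of conjunctive queries expresses non-$\ell$-colourability under these rules. With inequality, one rule set serves all $\ell$.

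Thirdly, every homomorphism-closed ontology with such blocked trees is defined by plain, not necessarily greedy, existential rules. These rules admit models of treewidth at most the number of database constants plus a constant, which are canonical for the query vocabulary.

## 1. Introduction

An ontology is written once and then used with many databases and many queries. The expressivity of an ontology language can therefore be measured in two ways. One may fix a query and ask whether some ontology of the language expresses it. Or one may prescribe the answers to *all* conjunctive queries and ask whether a *single* ontology yields them. The second measure is known as program expressive power (Arenas, Gottlob, & Pieris, 2014).

The algorithm of Rudolph, Thomazo, Baget, and Mugnier (2014) for *greedy bounded-treewidth sets* (gbts) of rules follows the second view. Without seeing a query, it computes a *full blocked tree*, a finite description of a tree-like structure that satisfies exactly the entailed queries. The class gbts contains the guarded, weakly guarded and weakly frontier-guarded rule sets. All these languages thus obey two necessary conditions: their answers are preserved by homomorphisms between databases, and they have blocked trees computable in exponential time. We ask whether these conditions are sufficient.

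**Example 1.** Fix $\ell$ and consider the following weakly guarded rules, where $i,j\le\ell$:

$$
\begin{aligned}
edge(a,b)&\to\exists u\; root(u)\wedge node(u)\\
node(u)\wedge edge(a,b)&\to\exists \bar v\; fork(u,\bar v)\wedge\textstyle\bigwedge_i\big(node(v_i)\wedge col_i(v_i,a)\big)\\
fork(u,\bar v)\wedge col_i(u,a)&\to col_i(v_j,a)\\
col_i(u,a)\wedge col_i(u,b)\wedge edge(a,b)&\to bad(u)\\
fork(u,\bar v)\wedge\textstyle\bigwedge_i bad(v_i)&\to bad(u).
\end{aligned}
$$

If a graph has a proper $\ell$-colouring, no node whose colours agree with it ever becomes bad. Otherwise, forking once on each vertex makes the root bad. Hence the query $root(u)\wedge bad(u)$ expresses non-$\ell$-colourability.

Now consider the ontology that asserts a directed path whose length is the chromatic number of the data. Here $\ell$ has moved from the rules into the query. This ontology satisfies both necessary conditions, and its canonical structures are just paths. We will show that no gbts rule set defines it.

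We prove three results.

1. With inequality between database constants, the converse holds (Theorem 1). The blocked tree algorithm describes the expressive power of gbts exactly. In particular, one weakly guarded rule set expresses, through the choice of the query alone, all monotone properties within a given exponential time bound (Corollary 3).
2. Without inequality, the converse fails, even if queries may be rewritten arbitrarily (Theorem 4 and Corollary 8). Whatever a fixed gbts rule set entails on graphs of bounded degree and unbounded girth, it entails on one fixed clique.
3. Models of bounded treewidth are not the obstacle. Inequality can be removed for all homomorphism-closed ontologies if we give up greedy derivations and only ask for a tree-like model that is canonical for the query vocabulary (Theorem 9).

**Paper Organization.** Section 2 recalls basic notions, and Section 3 defines ontologies and blocked trees. Sections 4, 5 and 6 prove the three results. Related work is discussed in Section 7.

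## 2. Preliminaries

An *instance* is a possibly infinite set of atoms over constants and variables. Its variables are called *nulls*. A *fact* is a finite instance, and a Boolean *conjunctive query* (CQ) is a nonempty finite set of atoms. Unless stated otherwise, homomorphisms fix constants.

An *existential rule* has the form $B\to\exists\bar z\,H$, where $B$ and $H$ are nonempty conjunctions of atoms. It is applied to a fact by choosing a homomorphism from $B$ and adding the image of $H$, with fresh nulls for $\bar z$. A *derivation* $F_0,\dots,F_m$ is any sequence of applications. The *chase* applies, in a fair order, each rule once for each homomorphism from its body. We have $F,\mathcal R\models Q$ iff $Q$ maps to some derived fact, iff $Q$ maps to the chase.

The *affected* positions of $\mathcal R$ form the least set of predicate positions that contains:

- the head positions of existential variables;
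- the head positions of variables whose body occurrences are all at affected positions.

The set $\mathcal R$ is *weakly guarded* (wg) if each body has an atom containing all variables that occur in this body only at affected positions.

A derivation is *greedy* if, in each application, all nulls outside $F_0$ that are passed from the body to the head occur in the output of one earlier application. The set $\mathcal R$ is *gbts* if all its derivations are greedy. It is *bts* if, for each fact $F$, the facts derivable from $F$ have bounded treewidth. Then wg $\subseteq$ gbts $\subseteq$ bts (Rudolph et al., 2014).

We use this definition of bts literally, so derivations may repeat an application. Other authors use the name for larger classes, defined through cores or universal models. We make no claim about those classes.

An instance has *null width* at most $c$ if it has a tree decomposition with at most $c$ nulls in each bag. The derivation trees of Rudolph et al. show that the chase of a ground fact under a gbts set has null width bounded in terms of the rules alone.

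## 3. Ontologies and Blocked Trees

Fix disjoint finite signatures $\sigma$ for data and $\tau$ for queries, with predicates of positive arity. Rules may use further predicates. A *database* $F$ is a nonempty ground fact over $\sigma$, and $\operatorname{dom}(F)$ is its set of constants. We put

$$F^{\ne}=F\cup\{neq(a,b)\mid a,b\in\operatorname{dom}(F),\ a\ne b\}.$$

**Definition 1 (Ontology).** An *ontology* $O$ assigns to each database $F$ a set $O(F)$ of CQs over $\tau$ with constants in $\operatorname{dom}(F)$.

A rule set $\mathcal R$ *defines* $O$ if, for all $F$ and all such CQs $Q$, we have $Q\in O(F)$ iff $F,\mathcal R\models Q$. It defines $O$ *with inequality* if the same holds with $F^{\ne},\mathcal R\models Q$.

The ontology is *homomorphism-closed* if $Q\in O(F)$ implies $h(Q)\in O(F')$ for every map $h:\operatorname{dom}(F)\to\operatorname{dom}(F')$ with $h(F)\subseteq F'$. It is *monotone* if this holds for all injective $h$.

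It is convenient to draw a blocked tree as a finite graph, replacing each blocked bag by an edge to its representative.

**Definition 2 (Blocked Tree).** A *blocked tree* $T$ of *width* $w$ over $F$ consists of:

- a finite set of states, with an initial state;
- for each state $s$, a set $A_s$ of $\tau$-atoms over $\operatorname{dom}(F)\cup\{x_1,\dots,x_w\}$;
- transitions $(s,\lambda,s')$, where the *link* $\lambda$ is a partial injection on $\{1,\dots,w\}$.

Each path of transitions from the initial state receives a tuple of $w$ nulls. The empty path receives fresh nulls. When a path is extended by $(s,\lambda,s')$, the new $i$-th null is the previous $\lambda(i)$-th null if $\lambda(i)$ is defined, and is fresh otherwise.

The *unfolding* $U(T)$ contains, for each path with last state $s$, the atoms $A_s$ instantiated with the tuple of that path.

**Definition 3 (Blockable Ontology).** An ontology $O$ is *blockable* if there are a number $w$ and an exponential-time algorithm that computes from $F$ a blocked tree $T_F$ of width $w$ such that $O(F)$ is the set of CQs mapping to $U(T_F)$.

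We use the following result.

**Blocked Tree Theorem** (Thomazo, Baget, Mugnier, & Rudolph, 2012; Rudolph et al., 2014, Sections 4.4 and 4.6). *For a fixed gbts set $\mathcal R$, a full blocked tree of $F$ and $\mathcal R$ can be computed in time exponential in the size of $F$. A CQ is entailed iff it maps to a tree generated by the full blocked tree.*

For ground $F$ and constant-free $\mathcal R$, this gives a blocked tree in our sense. The states are the non-blocked bags, restricted to their $\tau$-atoms. Each child yields a transition to the representative of its class. The width is at most the number of variables in a rule head.

**Example 2 (The Chromatic Ontology).** Let $\sigma=\{edge\}$ and $\tau=\{arc\}$, both binary. Let $\chi(F)$ be the chromatic number of $F$, which is $\infty$ if $F$ has a loop. Let $O_\chi(F)$ consist of the CQs that map to a directed path of nulls with $\chi(F)$ arcs.

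Homomorphisms cannot decrease $\chi$, so $O_\chi$ is homomorphism-closed. It is blockable with width 2. Take a chain of $\chi(F)$ states labelled $arc(x_1,x_2)$, with links $1\mapsto2$, or a single looping state if $\chi(F)=\infty$.

## 4. A Converse to the Blocked Tree Theorem

**Theorem 1.** *For an ontology $O$, the following are equivalent:*

1. *a constant-free gbts rule set defines $O$ with inequality;*
2. *a constant-free weakly guarded rule set defines $O$ with inequality;*
3. *$O$ is monotone and blockable.*

Clearly (2) implies (1). If (1) holds, the Blocked Tree Theorem applied to $F^{\ne}$ shows that $O$ is blockable. It is monotone because an injective $h$ with $h(F)\subseteq F'$ maps $F^{\ne}$ into $F'^{\ne}$.

For the rest of the proof, assume (3). The rules will guess an ordered part of the database and unfold its blocked tree. The blocked trees of different databases need not be related in any way, since monotonicity concerns only the queries they satisfy.

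### 4.1 Encoding by Words

For databases $G$ with constants among $1,\dots,n$, let $T_G$ be the output of the algorithm on a canonical listing of $G$. Choose $k\geq 1$, at least as large as all arities in $\sigma\cup\tau$, such that the running time is $2^{O(n^k)}$. Choose an alphabet $\Theta$ with a blank $\square$ such that $T_G$ always has at most $|\Theta|^{n^k}$ states. Number the states by words in $\Theta^{n^k}$, giving the blank word to the initial state.

Let $\Sigma=2^\sigma\times\Theta\times\Theta\times\{0,1\}$. The *cells* of a word in $\Sigma^{n^k}$ are the tuples $\bar z\in\{1,\dots,n\}^k$, in lexicographic order. Such a word has four tracks:

- The first describes the set $G$ of atoms $p(z_1,\dots,z_r)$ such that the $r$-ary predicate $p$ is listed in cell $\bar z$.
- The second and third are words $s$ and $s'$.
- The fourth marks some cells.

We define finitely many languages. In each, we require that $G$ be nonempty and that $s$ be a state of $T_G$.

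- For a link $\lambda$, the language $W_\lambda$ contains the words for which $(s,\lambda,s')$ is a transition of $T_G$.
- For a $\tau$-atom $\beta$ over $x_1,\dots,x_w,z_1,\dots,z_k$, the language $W_\beta$ contains the words with exactly one marked cell such that substituting this cell for $\bar z$ in $\beta$ gives an atom of $A_s$.

These languages are decidable in time $2^{O(m)}$ on words of length $m$. They are therefore accepted by alternating machines in linear space (Chandra, Kozen, & Stockmeyer, 1981). Using a larger alphabet $\Gamma\supseteq\Sigma$, we may assume that the machines sense the first and last input cells and never leave the input. Their state sets are disjoint.

### 4.2 The Rules

**Lists.** For $p\in\sigma$, all positions $i$, and $X\in\{in,min,succ\}$, we take:

$$
\begin{aligned}
p(\bar a)&\to dom(a_i)\\
dom(a)&\to\exists t\; start(t,a)\wedge in(t,a)\wedge min(t,a)\wedge max(t,a)\\
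start(t,a)\wedge neq(a,b)&\to rest(t,b)\\
rest(t,a)\wedge max(t,b)&\to\exists t'\; add(t,t',a)\wedge in(t',a)\wedge max(t',a)\wedge succ(t',b,a)\\
add(t,t',a)\wedge rest(t,b)\wedge neq(a,b)&\to rest(t',b)\\
add(t,t',a)\wedge X(t,\bar b)&\to X(t',\bar b).
\end{aligned}
$$

Each null $t$ carries a nonempty list of distinct constants, and $rest$ holds the remaining constants. Every such list occurs.

We add the usual Datalog rules, with $t$ as a parameter, that define $cell$, $first$, $last$ and the lexicographic successor $nxt$ on $k$-tuples from the list. We also define $\mathit{diff}(t,\bar z,\bar z')$ for distinct cells, by one rule with $neq(z_i,z_i')$ for each $i$.

**Words.** A *node* is a tuple $\mathbf u=(t,u,\bar x)$ consisting of a list, an identifier and $w$ *slots*. Write $\mathbf v=(t,v,\bar x)$. For $\gamma,\delta\in\Gamma$, we take:

$$
\begin{aligned}
in(t,a)&\to\exists u\bar x\; init(\mathbf u)\\
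init(\mathbf u)\wedge cell(t,\bar z)&\to sym_{(\emptyset,\square,\square,0)}(\mathbf u,\bar z)\\
sym_\gamma(\mathbf u,\bar z)&\to\exists v\; edit_\delta(\mathbf u,v,\bar z)\wedge sym_\delta(\mathbf v,\bar z)\\
edit_\delta(\mathbf u,v,\bar z)\wedge sym_\gamma(\mathbf u,\bar z')\wedge \mathit{diff}(t,\bar z,\bar z')&\to sym_\gamma(\mathbf v,\bar z').
\end{aligned}
$$

Thus a node has a child, with the same slots, for each way of overwriting one cell.

**Tests.** For all machine states $q$ and all $\delta\in\Gamma$, we take

$$edit_\delta(\mathbf u,v,\bar z)\wedge acc_q(\mathbf v,\bar z')\to ok_{\delta,q}(\mathbf u,\bar z,\bar z').$$

A *situation* $\kappa$ is the conjunction of one of $first(t,\bar z)$, $nxt(t,\bar z^-,\bar z)$ with one of $last(t,\bar z)$, $nxt(t,\bar z,\bar z^+)$. Suppose the moves available in state $q$, on symbol $\gamma$ and in situation $\kappa$, write $\delta_i$, enter $q_i$ and go to $\bar z^i\in\{\bar z^-,\bar z,\bar z^+\}$. We take

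$$sym_\gamma(\mathbf u,\bar z)\wedge\kappa\wedge\bigwedge_{i\in M}ok_{\delta_i,q_i}(\mathbf u,\bar z,\bar z^i)\to acc_q(\mathbf u,\bar z).$$

Here $M$ is the set of all these moves if $q$ is universal, and ranges over the singletons if $q$ is existential. Acceptance is modelled by universal states without moves. For the initial state $q$ of the machine for $W$, we take

$$acc_q(\mathbf u,\bar z)\wedge first(t,\bar z)\to yes_W(\mathbf u).$$

**Unfolding.** Finally, we take all instances of:

$$
\begin{aligned}
&(1)&init(\mathbf u)&\to load(\mathbf u)\\
&(2)&load(\mathbf u)\wedge edit_{(X,\square,\square,0)}(\mathbf u,v,\bar z)\wedge\textstyle\bigwedge_{p\in X}p(z_1,\dots,z_{\operatorname{ar}(p)})&\to load(\mathbf v)\\
&(3)&load(\mathbf u)&\to\exists v\bar x'\; step(\mathbf u,v,\bar x')\\
&(4)&run(\mathbf u)\wedge yes_{W_\lambda}(\mathbf u)&\to\exists v\bar y\; step(\mathbf u,v,\bar x^\lambda)\\
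&(5)&step(\mathbf u,v,\bar x')\wedge sym_{(X,\theta,\theta',j)}(\mathbf u,\bar z)&\to sym_{(X,\theta',\square,0)}(t,v,\bar x',\bar z)\wedge run(t,v,\bar x')\\
&(6)&run(\mathbf u)\wedge sym_\gamma(\mathbf u,\bar z)\wedge edit_\delta(\mathbf u,v,\bar z)&\to run(\mathbf v)\\
&(7)&run(\mathbf u)\wedge yes_{W_\beta}(\mathbf u)\wedge sym_{(X,\theta,\theta',1)}(\mathbf u,\bar z)&\to\beta.
\end{aligned}
$$

In (4), $x_i^\lambda$ is $x_{\lambda(i)}$ if $\lambda(i)$ is defined, and is the existential variable $y_i$ otherwise. In (6), the symbols $\gamma,\delta\in\Sigma$ must agree on their first two components. Let $\mathcal R_O$ be the resulting rule set.

### 4.3 Correctness

**Property 2.** *The set $\mathcal R_O$ is weakly guarded and defines $O$ with inequality.*

*Proof.* Outside $\tau$, the positions holding the variables named $a$, $b$ and $z$ receive values only from such positions. They are therefore not affected. Predicates of $\tau$ occur in no body. In each body, one atom contains all remaining variables. Hence $\mathcal R_O$ is weakly guarded.

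Consider the chase of $F^{\ne}$. Each node is created by exactly one application, the one that creates its identifier. By induction on the order of creation, each node carries exactly one symbol in each cell of its list. Nodes satisfying $load$ or $run$ carry words over $\Sigma$.

The test rules transcribe the inductive definition of acceptance. So $yes_W(\mathbf u)$ holds iff the word of $\mathbf u$ is in $W$, where the $i$-th list element is read as $i$.

*Completeness.* Take a list of all constants of $F$. By (1) and (2), some load node describes the corresponding copy $G$ of $F$. Rules (3) and (5) give a run node whose second track is the initial state of $T_G$.

From a run node with state $s$, rule (6) reaches every content of the last two tracks without changing the slots. So (7) produces all atoms of $A_s$, and (4) and (5) produce a correctly linked run node for each transition from $s$. Hence $U(T_G)$, with its constants renamed back, maps to the chase. Monotonicity implies invariance under renaming, so every query in $O(F)$ is entailed.

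*Soundness.* Each run node descends from a unique application of (3), which we call its *origin*. By (2), the first track at the origin describes a set $G$ that the list embeds into $F$. This track does not change along run nodes. If $G$ is empty, the origin produces no $\tau$-atom.

Otherwise, the applications of (4) between the origin and a run node trace a path of $T_G$. Map the slots of the node to the tuple of this path. The map is well defined, because edits keep all slots and (4) shares slots exactly as the link prescribes. It sends the $\tau$-atoms produced from this origin into the renamed $U(T_G)$.

By monotonicity, each finite set of these atoms, read as a CQ, is in $O(F)$ and so maps to $U(T_F)$. The $\tau$-atoms of different origins share no nulls, because (3) refreshes all slots. Hence every finite set of $\tau$-atoms of the chase maps to $U(T_F)$. Every entailed query is therefore in $O(F)$. ∎

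This completes the proof of Theorem 1.

### 4.4 One Rule Set for All Queries

**Corollary 3.** *For each $\sigma$ and $k\geq1$, there is a weakly guarded set $\mathcal R$ with the following property. Let $\mathcal P$ be any class of databases that is closed under injective homomorphisms and decidable in time $2^{O(n^k)}$, where $n$ is the number of constants. Then there is a union of CQs $Q$ such that $F\in\mathcal P$ iff $F^{\ne},\mathcal R\models Q$.*

*Proof.* For a binary word $e$, let $Q_e$ be a directed path of variables spelling $e$, with marked start and end. Call $e$ *active* for $F$ if there is a database $G$ with constants $1,\dots,n$ such that:

- $n\ge|e|$ and $G$ maps injectively to $F$;
- the machine with code $e$ accepts $G$ within $2^{n^{k+1}}$ steps.

Let $O(F)$ consist of the CQs that map to the disjoint union of all $Q_e$ with $e$ active. This ontology is monotone and blockable with width 2. Take $\mathcal R=\mathcal R_O$.

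Let $e$ decide $\mathcal P$ in the given time. If $Q_e$ is entailed, then $F\in\mathcal P$. The converse holds once $F$ has at least $n_0$ constants, for some $n_0$. Up to renaming, there are finitely many smaller $G\in\mathcal P$. Add each $G^{\ne}$ as a disjunct, reading its constants as variables. These disjuncts are sound because $\mathcal R_O$ derives no atom over $\sigma\cup\{neq\}$. ∎

## 5. A Colouring Barrier for Rules without Inequality

In this section, $\mathcal R$ is any bts rule set, possibly with constants. A *graph* is a symmetric, loop-free database over $edge$ whose vertices are not constants of $\mathcal R$. We write $K_N$ for the complete graph on $1,\dots,N$. Queries may use all predicates and constants of $\mathcal R$, but no other constants.

**Theorem 4.** *For every bts set $\mathcal R$, there is an $N_0\geq2$ such that the following holds for every CQ $Q$ and every $\Delta$. If $F,\mathcal R\models Q$ for graphs $F$ of maximum degree at most $\Delta$ and arbitrarily large girth, then $K_{N_0},\mathcal R\models Q$.*

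The number $N_0$ depends on neither $Q$ nor $\Delta$. The idea is that a part of a derivation remembers only boundedly many nulls and some relations of bounded arity on the vertices. On a graph of large girth, a suitable colouring reduces these relations to a finite list of forms. Finitely many forms cannot distinguish all clique sizes.

### 5.1 Bags

Fix a derivation $F=F_0,\dots,F_m$ from a graph. A null is *born* at the step that creates it. Two nulls are *adjacent* if they occur together in an atom of $F_m$.

**Definition 4 (Region, Bag, Interior).** Let the null $y$ be born at step $t$. Its *region* $C=C(y)$ is its connected component among the nulls born at step $t$ or later. We call $t$ the *time* of $C$.

- The *bag* $B(C)$ consists of the nulls born by step $t$ that belong to $C$ or are adjacent to a member of $C$.
- The *interior* $D(C)$ consists of the members of $C$ born after step $t$.

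We add a *root* region with time 0, empty bag, and all nulls in its interior.

Every null adjacent to $D(C)$ lies in $B(C)\cup D(C)$. Two non-root regions are disjoint or nested. If $C'\subsetneq C$, then $C'$ has a later time, so $C'\subseteq D(C)$. Hence, in this case and whenever $C$ is the root,

$$B(C')\subseteq B(C)\cup D(C).\tag{$*$}$$

**Property 5.** *There is a number $w$, depending only on $\mathcal R$, that bounds the size of all bags.*

*Proof.* Let $F^*$ contain all atoms over $edge$ and the predicates of $\mathcal R$ whose terms are constants of $\mathcal R$ or one further constant. Let $b$ be the treewidth bound for $F^*$. Sending all vertices to the further constant turns our derivation into one from $F^*$, with the same nulls and adjacencies.

Let $C$ have time $t\geq1$, and let $X$ be the set of members of $B(C)$ born before $t$. After the first $t-1$ steps, perform $|X|$ copies of the steps $t,\dots,m$, each with its own fresh nulls. This is again a derivation.

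The copies of $C$ are disjoint and connected, and each is adjacent to every member of $X$. The derived fact thus has $K_{|X|,|X|}$ as a minor, which gives $|X|\le b$. The other members of $B(C)$ are created by a single application. ∎

### 5.2 Patterns

Let $\mathcal H$ consist of all subsets of rule bodies, together with one singleton $\{p(y_1,\dots,y_r)\}$ with distinct variables for $edge$ and for each predicate of $\mathcal R$. This is a finite set.

Let $I$ be a model of $\mathcal R$ and let $X$ be a set of nulls of $F_m$. Consider a map $\mu$ defined on $X$, on the vertices and on the constants of $\mathcal R$, and fixing the latter. We call $\mu$ *faithful on $X$* if, for each $H\in\mathcal H$ and each homomorphism $\pi:H\to F_m$, some homomorphism $H\to I$ agrees with $\mu\circ\pi$ wherever $\mu\circ\pi$ is defined. Restricting $X$ preserves faithfulness.

**Property 6 (Extension).** *For each region $C$, every map faithful on $B(C)$ extends to a map faithful on $B(C)\cup D(C)$.*

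*Proof.* Write $B$ and $D$ for the bag and the interior, and $t$ for the time. Call an atom *inner* if it contains a null of $D$. All nulls of an inner atom lie in $B\cup D$.

We start with a gluing observation. Let $H\in\mathcal H$ and $\pi:H\to F_m$, and suppose that an extension of $\mu$ to part of $D$ maps the inner atoms of $\pi(H)$ into $I$. The atoms of $H$ with non-inner images form a member of $\mathcal H$, so faithfulness on $B$ maps them into $I$. A variable shared by the two parts of $H$ is sent by $\pi$ to $B$ or to a constant, where the two maps agree. Together they give a homomorphism $H\to I$ that agrees with $\mu\circ\pi$.

We now extend $\mu$ step by step, so that it maps the inner atoms of $F_s$ into $I$. For $s\le t$ there are none. For $s>t$, the observation turns the body match used at step $s$ into a match in $I$. Since $I$ is a model, this match extends to the head. Send the nulls of $D$ born at step $s$ to the corresponding witnesses.

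Consider an inner atom added at step $s$. Its new nulls belong to $D$, since all of $B$ was born earlier. Its other terms are constants of the rule or come from the body match. Hence $\mu$ maps it into $I$.

After step $m$, the observation gives faithfulness on $B\cup D$. ∎

We next express faithfulness through relations on vertices. Enumerate a bag as $y_1,\dots,y_n$. The *placement* $\rho$ of a homomorphism $\pi:H\to F_m$ records, for each variable, which of the following its image is:

- a specified $y_i$;
- a specified constant of $\mathcal R$;
- some vertex;
- some other null.

Let $S_{H,\rho}$ be the set of tuples of vertices that the homomorphisms with placement $\rho$ assign to the variables of the third kind. The family $(S_{H,\rho})$ is the *pattern* of the bag. By Property 5, the number of these relations is bounded in terms of $\mathcal R$, and so are their arities.

Let $I_N$ be the chase of $K_N$, and let $(S'_{H,\rho})$ be a similar family on $\{1,\dots,N\}$. A tuple $\bar e$ of $n$ terms of $I_N$ *realizes* this family if, for all $H$, $\rho$ and $\bar c\in S'_{H,\rho}$, some homomorphism $H\to I_N$ sends the variables of the first three kinds to the specified $e_i$, the specified constants, and $\bar c$, respectively.

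Thus, for a colouring $h$ of $F$ with $N$ colours, the map given by $h$ and $\bar y\mapsto\bar e$ is faithful iff $\bar e$ realizes $(h(S_{H,\rho}))$.

### 5.3 Colouring Graphs of Large Girth

The *shape* of a tuple of vertices records which of its entries are equal and which are adjacent.

**Definition 5 (Descriptor).** A *descriptor* $d$ of arity $r$ is a set of triples $(\alpha,J,c)$, where $\alpha$ is a shape of $r$-tuples, $J\subseteq\{1,\dots,r\}$ and $c:J\to\{1,2\}$.

For $N\ge2$, a tuple in $\{1,\dots,N\}^r$ *fits* such a triple if:

- it agrees with $c$ on $J$;
- it has equal entries where $\alpha$ prescribes equality;
- it has different entries where $\alpha$ prescribes adjacency.

We write $d[N]$ for the set of tuples that fit some triple of $d$.

There are finitely many descriptors of each arity. Moreover, $d[N]\cap\{1,2\}^r$ does not depend on $N$.

**Lemma 7.** *For all $k$, $p$, $\Delta$ and $N\ge\max(2,\Delta+1)$, there is a $g$ with the following property. For every graph of maximum degree at most $\Delta$ and girth at least $g$, and any relations $S_1,\dots,S_p$ of arity at most $k$ on its vertices, there are a proper $N$-colouring $h$ and descriptors $d_i$ with $h(S_i)=d_i[N]$ for all $i$.*

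*Proof.* Otherwise there is a sequence of counterexamples whose girth tends to infinity. We may assume that the arities are the same throughout. Take a nonprincipal ultraproduct of these graphs with their relations. It is an acyclic graph of maximum degree at most $\Delta$.

In the ultraproduct, a *flower* of a relation $S$ is a triple $(\alpha,J,\bar z)$, where $\bar z$ is a $J$-indexed tuple of vertices, with the following property. For every finite set $X$ of vertices, some tuple of $S$ has shape $\alpha$, agrees with $\bar z$ on $J$, and avoids $X$ outside $J$.

A flower is *minimal* if its restriction to no proper subset of $J$ is a flower. Every tuple of $S$ gives a flower with $J$ the set of all positions. Hence every tuple of $S$ has the shape of some minimal flower and agrees with it on its set $J$.

*Each relation has finitely many minimal flowers.* Otherwise, infinitely many share the same $\alpha$ and $J$. Choose an infinite sequence of distinct ones in which each coordinate is either constant or injective. Let $J'\subsetneq J$ be the set of constant coordinates. Given a finite $X$, some flower of the sequence avoids $X$ on $J\setminus J'$, and it has a tuple that avoids $X$ outside $J$. So the common restriction to $J'$ is a flower, contradicting minimality.

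The vertices occurring in the minimal flowers of $S_1,\dots,S_p$ therefore induce a finite forest. Colour it properly with 1 and 2. Let $d_i$ be obtained from the minimal flowers of $S_i$ by replacing vertices with their colours.

Now consider in turn each $i$, each minimal flower $(\alpha,J,\bar z)$ of $S_i$, and each colour tuple $\bar c$ fitting the corresponding triple. Let $X$ consist of the vertices coloured so far and their neighbours. This set is finite. Choose a tuple of the flower that avoids $X$ outside $J$, and colour it by $\bar c$. The partial colouring remains well defined and proper: $\bar c$ respects $\alpha$ and the colours of $\bar z$, and no newly coloured vertex is equal or adjacent to a previously coloured one.

Only finitely many vertices are coloured in this process. One first-order sentence states that there are vertices such that:

- they have exactly the equalities and adjacencies of the coloured vertices;
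- the chosen tuples belong to their relations;
- every tuple of each $S_i$ has the shape of one of the listed flowers of $S_i$ and agrees with it on its set $J$.

By Łoś's theorem, this sentence holds in one of the counterexamples. Copy the partial colouring there. Since $N>\Delta$, it extends greedily to a proper colouring $h$. The second item gives $d_i[N]\subseteq h(S_i)$, and the third gives the reverse inclusion. This is a contradiction. ∎

### 5.4 Proof of Theorem 4

**Choice of $N_0$.** A *profile* $P$ consists of a bag size $n\le w$ and a descriptor $d_{H,\rho}$, of the appropriate arity, for each relation in the pattern of a bag of size $n$. A tuple in $I_N$ realizes $P$ if it realizes $(d_{H,\rho}[N])$. Consider the following statements about $N\geq2$.

- (a) For a profile $P$ of size 0: the empty tuple realizes $P$ in $I_N$.
- (b) For profiles $P,P'$ and a partial map $\lambda$ from the positions of $P'$ to those of $P$: for every $\bar e$ realizing $P$ in $I_N$, some $\bar e'$ realizes $P'$ and satisfies $e'_i=e_{\lambda(i)}$ wherever $\lambda$ is defined.

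There are finitely many such statements. So there is an infinite set $\mathcal N$ of integers that all satisfy exactly the same ones. Let $N_0=\min\mathcal N$.

**A tree of regions.** Let $Q$ and $\Delta$ be as in the theorem, and choose $N\in\mathcal N$ with $N>\Delta$. Take a graph $F$ of maximum degree at most $\Delta$ and sufficiently large girth, a derivation from $F$, and a homomorphism $\pi:Q\to F_m$.

Let $Y$ be the set of nulls in $\pi(Q)$. Arrange the root and the regions $C(y)$, for $y\in Y$, in a tree. The parent of a region is the smallest of these regions strictly containing it, or the root if there is none. This tree has two properties.

- (i) *The nulls of each atom of $\pi(Q)$ lie in one bag of the tree.* Take the region of a youngest null of the atom, or the root if it has no null.
- (ii) *If $y\in Y\cap B(C')$ and $C'\ne C(y)$, then $y$ is in the bag of the parent $C$ of $C'$.* Indeed, $y$ is born before the time of $C'$ and is adjacent to $C'$. So $C'\subsetneq C\subseteq C(y)$. Hence $y$ is born by the time of $C$ and is adjacent to a member of $C$.

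**Colouring.** Apply Lemma 7 to all relations in the patterns of these bags, together with the unary relations $\{v\}$ for the vertices $v$ in $\pi(Q)$. The number and arities of these relations are bounded in terms of $Q$ and $\mathcal R$, so the required girth can be fixed before $F$ is chosen.

We obtain a proper $N$-colouring $h$ and a profile $P_C$ for each region of the tree. A singleton of the form $d[N]$ is $\{1\}$ or $\{2\}$. So all vertices of $\pi(Q)$ have colour 1 or 2.

The map $h$ sends $F$ into $K_N$, and hence extends to a map that sends $F_m$ into $I_N$. Thus (a) holds at $N$ for the profile of the root.

Let $C'$ be a child of $C$, and let $\lambda$ record the nulls shared by their bags. A tuple realizing $P_C$ in $I_N$ gives a map faithful on $B(C)$. By Property 6 and $(*)$, we can extend this map and then restrict it to $B(C')$. Thus (b) holds at $N$ for $P_C$, $P_{C'}$ and $\lambda$.

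**Transfer to $N_0$.** Since $N\in\mathcal N$, all these statements also hold at $N_0$. Going down the tree, choose tuples in $I_{N_0}$ that realize the profiles and agree on the nulls shared by parent and child. By (ii), each $y\in Y$ receives the same value $\nu(y)$ in all bags containing it.

Extend $\nu$ by $h$ on the vertices of $\pi(Q)$ and by the identity on the constants of $\mathcal R$. By (i), each atom of $\pi(Q)$ is recorded in a relation $S_{H,\rho}$ of some bag, where $H$ is a single atom and $\rho$ has no variable of the fourth kind. Its tuple of colours lies in $d_{H,\rho}[N]$ and uses only 1 and 2. So it lies in $d_{H,\rho}[N_0]$.

Since the chosen tuple realizes the profile of that bag, $\nu$ maps the atom into $I_{N_0}$. Hence $\nu\circ\pi$ maps $Q$ to $I_{N_0}$. ∎

**Corollary 8.** *For every bts set $\mathcal R$, there is an $N_0$ such that, for $\ell\ge N_0$, no union of CQs is entailed under $\mathcal R$ by exactly the graphs that are not $\ell$-colourable. In particular, no bts set, and hence no gbts set, defines $O_\chi$.*

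*Proof.* For each $\ell$ there is a $\Delta$ such that there are graphs of maximum degree at most $\Delta$, arbitrarily large girth, and chromatic number greater than $\ell$ (Bollobás, 1978). Each of them would entail some disjunct. So one disjunct would be entailed for arbitrarily large girth. By Theorem 4, the $\ell$-colourable graph $K_{N_0}$ would entail it too.

For the last claim, note that the path query with $\ell+1$ arcs is in $O_\chi(F)$ iff $F$ is not $\ell$-colourable. ∎

## 6. Removing Inequality outside gbts

Corollary 8 relies on the tree-like shape of derivations. We now show that a tree-like model imposes no such barrier.

**Theorem 9.** *Let $O$ be homomorphism-closed and blockable. Then some constant-free set $\mathcal R'$ of existential rules defines $O$ without inequality. Moreover, there is a $c$ such that, for each database $F$, some model of $F$ and $\mathcal R'$ has null width at most $c$ and satisfies, among the CQs over $\tau$, exactly those in $O(F)$.*

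Let $\mathcal R^=$ extend $\mathcal R_O$ by $dom(a)\to eq(a,a)$, by symmetry and transitivity of $eq$, and by

$$p(\dots,a,\dots)\wedge eq(a,b)\to p(\dots,b,\dots)$$

for all positions of all $p\in\sigma\cup\tau$. An instance *decides* a pair $(a,b)$ if it contains $eq(a,b)$ or $neq(a,b)$.

**Property 10.** *A model $J$ of $F$ and $\mathcal R^=$ that decides all pairs from $\operatorname{dom}(F)$ satisfies every $Q\in O(F)$.*

*Proof.* Let $h$ choose a representative in each $eq$-class of $\operatorname{dom}(F)$. Then $h(F)\subseteq J$, and distinct representatives are related by $neq$. So $h(F)^{\ne}\subseteq J$.

Since $O$ is homomorphism-closed, $h(Q)\in O(h(F))$. By Property 2, $J$ satisfies $h(Q)$. The replacement rules for $\tau$ then restore the constants of $Q$. ∎

The single disjunctive rule $dom(a)\wedge dom(b)\to eq(a,b)\vee neq(a,b)$ would therefore suffice. We simulate it by splitting into possible worlds and taking products of their answers.

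*Proof of Theorem 9.* Give each predicate $p$ of $\mathcal R^=$ a copy $\hat p$ with an additional first argument for a *world*. The set $\mathcal R'$ contains the rules of $\mathcal R^=$ with each atom $p(\bar y)$ replaced by $\hat p(\omega,\bar y)$. Writing $\bar\omega=(\omega,\omega_1,\omega_2)$, it also contains:

$$
\begin{aligned}
p(\bar y)&\to\exists\omega\; root(\omega)&&p\in\sigma\\
root(\omega)\wedge p(\bar y)&\to\hat p(\omega,\bar y)&&p\in\sigma\\
root(\omega)\wedge\hat p(\omega,\bar y)&\to p(\bar y)&&p\in\tau\\
\widehat{dom}(\omega,a)\wedge\widehat{dom}(\omega,b)&\to\exists\omega_1\omega_2\; split(\bar\omega)\wedge\widehat{eq}(\omega_1,a,b)\wedge\widehat{neq}(\omega_2,a,b)\\
split(\bar\omega)\wedge\hat p(\omega,\bar y)&\to\hat p(\omega_1,\bar y)\wedge\hat p(\omega_2,\bar y)&&p\in\sigma\cup\{eq,neq\}\\
\hat p(\omega,\bar y)&\to elem(\omega,y_i)&&p\in\tau\\
split(\bar\omega)\wedge elem(\omega_1,y)\wedge elem(\omega_2,y')&\to\exists y''\; pair(\bar\omega,y,y',y'')\\
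split(\bar\omega)\wedge\widehat{dom}(\omega,a)&\to pair(\bar\omega,a,a,a)\\
\hat p(\omega_1,\bar y)\wedge\hat p(\omega_2,\bar y')\wedge\textstyle\bigwedge_i pair(\bar\omega,y_i,y_i',y_i'')&\to\hat p(\omega,\bar y'')&&p\in\tau.
\end{aligned}
$$

*Every $Q\in O(F)$ is entailed.* Let $I$ be a model of $F$ and $\mathcal R'$. Each slice $I_\omega=\{p(\bar y)\mid\hat p(\omega,\bar y)\in I\}$ satisfies $\mathcal R^=$. We show that a slice containing $F$ satisfies $Q$, by induction on its number of undecided pairs from $\operatorname{dom}(F)$.

If there are none, Property 10 applies. Otherwise, split on an undecided pair. Both resulting slices contain $F$ and have fewer undecided pairs, so $Q$ has a match in each. Send each variable of $Q$ to a $pair$ of its two images, and each constant to itself. By the last rule, this is a match in $I_\omega$.

A root slice contains $F$, so $I$ satisfies $Q$.

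*A model satisfying only $O(F)$.* Let $J$ be the chase of $F^{\ne}$ under $\mathcal R_O$, together with $eq(a,a)$ for $a\in\operatorname{dom}(F)$. It satisfies $\mathcal R^=$, and it has bounded null width because $\mathcal R_O$ is weakly guarded.

Use two new nulls $o$ and $\top$ as worlds. The slice of $o$ is $J$. The slice of $\top$ contains all atoms over the predicates of $\mathcal R^=$ and the constants of $F$, so it also satisfies $\mathcal R^=$. Add $F$, the $\tau$-atoms of $J$, and the following atoms, for all terms $y$ of $J$ and all $a,b\in\operatorname{dom}(F)$:

$$
\begin{gathered}
root(o),\quad elem(o,y),\quad elem(\top,a),\\
split(o,o,\top),\quad split(o,\top,o),\quad split(\top,\top,\top),\\
pair(o,o,\top,y,a,y),\quad pair(o,\top,o,a,y,y),\quad pair(\top,\top,\top,a,b,a).
\end{gathered}
$$

A split of $o$ on $(a,b)$ is witnessed by $(o,\top)$ if $a=b$, and by $(\top,o)$ otherwise. Inherited atoms contain only constants, so they hold in $\top$. Each $pair$ atom projects onto a world equal to its first argument, so the last rule holds. The remaining rules hold directly by construction.

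This model has the same $\tau$-atoms as $J$, so it satisfies exactly the queries in $O(F)$. Adding $o$, $\top$ and all constants to each bag of a decomposition of $J$ increases the null width by at most two. ∎

The model is canonical for the query vocabulary only. We do not claim that it is universal for the auxiliary predicates.

## 7. Related Work

**Expressivity for single queries.** Gottlob, Rudolph, and Šimkus (2014) showed that weakly guarded rules capture the ExpTime queries when given input negation and an order, or stratified negation. Rudolph and Thomazo (2015) and Bourgaux et al. (2021) characterized unrestricted and chase-terminating rules by the recursively enumerable and the decidable homomorphism-closed queries. In these results the rule set depends on the query.

Section 4 takes two techniques from this line of work: generating all lists of constants, and simulating alternating machines by weakly guarded rules. The latter goes back to Calì, Gottlob, and Kifer (2013).

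**Program expressive power.** The closest predecessors of Theorem 1 are by Zhang, Zhang, and You (2015) and Zhang (2021). The former capture polynomial-time mappings to finite structures on ordered databases by semipositive weakly acyclic rules. The latter characterizes unrestricted rules by closure properties, and linear rules with the help of tree automata. Our notion of ontology follows Zhang, Zhang, and You (2016). We know of no earlier characterization for weakly guarded or greedy rules.

**Eliminating inequality and disjunction.** Inequality can be removed from homomorphism-closed Datalog queries (Feder & Vardi, 2003). Disjunction can be removed from unrestricted rules while preserving all CQ answers (Zhang, 2021). The ontology $O_\chi$ shows that neither elimination is possible for whole ontologies within weakly guarded rules.

Guessing equalities and simulating disjunction by possible worlds are ideas of Bourgaux et al. (2021). Section 6 adds products of answers and a model of bounded width. Countermodels of bounded width are studied as a general route to decidability by Feller, Lyon, Ostropolski-Nalewaja, and Rudolph (2023).

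**Lower bound techniques.** Our patterns adapt those of Rudolph et al. (2014), and Property 6 is an analogue of the fact that a pattern determines the subtree below its bag. Flowers are a form of the sunflowers of Erdős and Rado (1960). Structures of large girth are a standard tool in constraint satisfaction (Feder & Vardi, 1998). In our setting each colourability query is expressible on its own, as Example 1 shows, and the obstruction arises only when one rule set must serve all of them.

## 8. Conclusion

With inequality, monotonicity and exponential-time blocked trees of bounded width characterize the ontologies of constant-free gbts rules, and weakly guarded rules already define all of them. Without inequality, every gbts rule set fails on colourability beyond some fixed number of colours, whatever query is posed. Plain rules with tree-like models for the query vocabulary do not have this limitation.

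We have not obtained an exact characterization of gbts without inequality. Theorem 4 gives a necessary condition that any such characterization must imply. Its proof also does not compute $N_0$, and it does not cover the larger classes defined by the treewidth of a core or of some universal model.
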